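\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\z}{\mathbf{z}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\curve}{\boldsymbol{\gamma}}

\title{Two Defender Speeds Make Perimeter Defense against Slower Intruders PSPACE-hard on Every Convex Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the perimeter-defense game, in which defenders confined to the boundary of a planar convex target intercept a team of intruders. When the defenders share one speed limit, a known decomposition into local games bounds the intruders' score in polynomial time, and the bound is exact under a side condition. We show that with two speed limits no efficiently computable bound is always exact, or even close, unless $\mathrm{P}=\mathrm{PSPACE}$. Fix any convex target and any rational speeds $0<\nu<1<v$. The intruders have speed $\nu$, each defender has speed $1$ or $v$, and capture requires zero distance. First, we design two small engagements that force a team to make a binary choice at a prescribed time. Next, we assemble them to prove that, for $N$ players with positions given in binary and any fixed $\varepsilon>0$, it is PSPACE-hard to distinguish value $0$ from value at least $N^{1-\varepsilon}$. This holds whether or not a defender survives a capture. Finally, with no complexity assumption, we construct games with $O(M)$ players and value $M$ in which deterministic intruders that observe the defenders $d$ times can guarantee exactly $\min\{d,M\}$ points.
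\end{abstract}

\section{Introduction}

Guarding a target against an approaching opponent is one of the original problems of differential game theory \cite{Isaacs}. When both sides are teams, the state space is too large for a direct solution. The usual remedy is to solve engagements among a few players and to combine the answers by discrete optimization, as in the maximum matching (MM) method of Chen, Zhou and Tomlin \cite{Chen}.

This approach has been especially successful in the perimeter-defense game, where the defenders stay on the boundary of the target \cite{SK18}. Shishika and Kumar \cite{SK19} solved the one vs.\ one and two vs.\ one games on arbitrary convex shapes, and compared three team policies built on them. Besides MM, these are a maximum independent set (MIS) policy, which can assign a pair of defenders to a pincer maneuver, and the local game region (LGR) policy of Shishika, Paulos and Kumar \cite{SPK}. The LGR analysis gives a lower bound $Q_{LG}$ on the score in polynomial time. Under a condition on the intruders in the paired-defense regions, it also gives a defense that attains this bound.

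The LGR analysis requires all defenders to have the same speed limit. This restriction is identified in \cite[Sec.~5.4]{SK19} as a weakness relative to MM, and heterogeneous teams are listed as future work in \cite{SPK}. Defenders of unequal speeds have since been studied against attacks whose places and times are fixed in advance, by dynamic programming \cite{Adler} and integer programming \cite{FengYu}. Such attacks do not react to the defenders, so these works do not determine the value of the game.

The related hardness results that we know of are of two types. Those of the first type concern a particular policy. The MIS policy calls for the solution of an NP-hard problem \cite{SK19}, as does the coalition matching of Yan et al.\ \cite{Yan}. This says nothing about the game itself: LGR improves on MIS and runs in polynomial time. Results of the second type concern games whose environment is part of the input. Reif and Tate \cite{ReifTate} proved EXPTIME-hardness for pursuit among obstacles in three dimensions. Closest to our work, Abel et al.\ \cite{Abel} proved PSPACE-hardness for a game with many escapers and many pursuers, by encoding the instance in the domains where the players move. A fixed convex target offers no such freedom.

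This paper shows that a second defender speed is enough to make the game hard in any fixed convex environment. For intruders strictly slower than both kinds of defenders, and capture at zero distance, the contributions are
(i) PSPACE-hardness of distinguishing value $0$ from value at least $N^{1-\varepsilon}$, for every convex target and any two distinct rational defender speeds, however close (Theorem~\ref{thm:hard});
(ii) PSPACE-hardness of finding the direction in which one defender must move, even when a perfect defense is known to exist (Corollary~\ref{cor:move}); and
(iii) examples in which every guaranteed point costs the intruders a separate observation of the defenders, so that preplanned attacks guarantee nothing although the value is linear in $N$ (Theorem~\ref{thm:looks}).
In (i) and (ii) the positions are given in binary. We reduce from quantified Boolean formulas \cite{SM}, as is standard for games and for adversarial online problems (see, e.g., \cite{Fuchs}). The work lies in making players who move simultaneously, with no walls between them, take turns and evaluate the formula.

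Section~\ref{sec:problem} states the model. Section~\ref{sec:one} recalls the one vs.\ one game in the form that we need. Section~\ref{sec:switch} introduces the two engagements that force a choice. Section~\ref{sec:multi} builds a multiplayer game from a formula, and Section~\ref{sec:bounds} derives the lower bounds.

\section{Problem formulation}\label{sec:problem}

The target $\target\subset\mathbb{R}^2$ is a fixed compact convex set with nonempty interior. Its perimeter has length $L$ and a periodic arc-length parameterization $\curve$. We fix rational numbers
\[
0<\nu<1<v.
\]
A defender at $\curve(s_D)$ obeys $|\dot s_D|\le w$, where $w=1$ for a \emph{slow} defender and $w=v$ for a \emph{fast} one. An intruder at $\z\notin\target$ obeys $\|\dot\z\|\le\nu$. The players are points and may coincide. Their total number is $N$.

An intruder \emph{lands} when it first touches the perimeter, and it then leaves the game. It is captured if a defender is at the landing point at that time, and otherwise it adds one to the score $Q$. We treat two rules. Under \emph{single capture}, used in \cite{SPK}, a defender is consumed by its first capture, and the defenders decide who captures whom when several players meet. Under \emph{repeated capture}, a defender can capture any number of intruders. Our defenses work under single capture and our attacks work under repeated capture, so every result holds for both rules.

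A defender strategy is a nonanticipative map from the intruders' paths to the defenders' paths. For the intruders we need only a more restricted kind of strategy. A \emph{strategy with $d$ observations} is deterministic, knows the initial configuration, and looks at the defenders' positions at most $d$ further times. At time $0$ and after each observation, it fixes the time of the next observation, if any, and the paths of all intruders until then. It \emph{guarantees} a score if it obtains at least that score against every motion of the defenders. Such a strategy has a well-defined outcome against any defender strategy. A configuration has \emph{value} $Q^*$ if the defenders can guarantee $Q\le Q^*$ and the intruders can guarantee $Q\ge Q^*$ with finitely many observations. All configurations constructed below have a value in this sense.

We choose coordinates once for the given target. The direction angle $\psi(s)$ of the tangent is monotone, so it is differentiable at some point. Take such a point as $s=0$ and as the origin, with $\curve'(0)=(1,0)$ and with $\target$ in the lower half-plane. Then
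\begin{equation}\label{eq:psi}
|\psi(s)|\le c_\target|s|\quad\text{for small }|s|,
\end{equation}
for a constant $c_\target$. Any point of a circle will do, as will any point of a polygon other than a vertex. ``Left'' and ``right'' mean decreasing and increasing $s$. An input lists the speed and arc-length position of each defender and the coordinates of each intruder, as rational numbers in binary.

\paragraph{Problem 1:} How hard is it to compute or approximate the value of a configuration?

\paragraph{Problem 2:} How much of the value can the intruders guarantee with few observations?

\medskip
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\nu$ and $v$. A quantity written as $\Omega(G)$ is at least a positive constant times $G$.

\section{One vs.\ One Game}\label{sec:one}

All our games start near a short arc of the perimeter. This section records the barrier of \cite{SK19} for a straight perimeter, and shows that it remains valid on such an arc up to a small margin.

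\subsection{Geometries}

Define the constants
\[
\mu=\sqrt{1-\nu^2},\qquad \kappa=1-\mu,\qquad K=\mu^{-2},\qquad \xi=\frac{\kappa}{2v},\qquad c_w=\sqrt{w^2/\nu^2-1}\quad(w\in\{1,v\}).
\]
For an intruder at $\z=(p,h)$ with $h>0$, let
\[
T(\z,s)=\frac{\|\z-(s,0)\|}{\nu},\qquad a_w=p-c_wh,\qquad b_w=p+c_wh .
\]
We write $a=a_1$ and $b=b_1$. The interval $[a,b]$ determines $\z$, and we often use it to specify a position. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
s-wT(\z,s)\le a_w,\qquad s+wT(\z,s)\ge b_w ,
\end{equation}
with equality at $s=p+h/c_w$ and at $s=p-h/c_w$, respectively. These are the two breaching points of \cite{SK19}.

The \emph{window} of a landing point $s$ is $[s-T(\z,s),\,s+T(\z,s)]$. It consists of the positions from which a slow defender reaches $s$ within time $T(\z,s)$. Substitution shows that the window is
\begin{equation}\label{eq:window}
[a,\ a+K(b-a)]\ \text{ for } s=p+h/c_1,\qquad [b-K(b-a),\ b]\ \text{ for } s=p-h/c_1 .
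\end{equation}
The functions $a_w$ and $b_w$ are linear, with gradients of norm $w/\nu$. Hence every intruder motion satisfies
\begin{equation}\label{eq:rates}
|\dot a_w|\le w,\qquad |\dot b_w|\le w,\qquad |\dot b-\dot a|=2c_1|\dot h|\le 2\mu .
\end{equation}
The intruder can achieve $\dot a=1$, or $\dot b=-1$, with a constant velocity. Vertical descent at full speed gives $\dot a=\mu$ and $\dot b=-\mu$.

We now pass to the true perimeter. Suppose that a construction fits within distance $R_0\ge1$ of the origin, and put $R=3R_0/(1-\nu)$. Shrinking the units of length and time by the same factor preserves all speeds. By \eqref{eq:psi}, we can choose the unit to be a small constant multiple of $R^{-2}$ such that, in the new units,
\begin{equation}\label{eq:unit}
L\ge4R\qquad\text{and}\qquad |\psi(s)|\le \frac{\nu\xi}{4R}\ \text{ for }|s|\le R .
\end{equation}
Then $\|\curve(s)-(s,0)\|\le\nu\xi/4$ on $[-R,R]$. We also round each initial intruder position to a rational point within distance $\nu\xi/2$. The symbol $\z$ will always denote the true position minus this fixed rounding error. For $s,s'\in[-R,R]$ we have the following facts.
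\begin{itemize}
\item[(F1)] The distance along the perimeter between $\curve(s)$ and $\curve(s')$ is $|s-s'|$.
\item[(F2)] The true distance from an intruder to $\curve(s)$, divided by $\nu$, is within $\xi$ of $T(\z,s)$.
\item[(F3)] If $\|\z\|\le R_0$ and $h\ge2$, the segment from the intruder to $\curve(s)$ meets $\target$ only at $\curve(s)$.
\end{itemize}
The last one holds because, by \eqref{eq:unit}, a supporting line at $\curve(s)$ stays below height $1$ over $[-R,R]$.

\subsection{Winning Regions}

\begin{definition}
A defender with speed limit $w$ has \textbf{margin} $\min\{s_D-a_w,\ b_w-s_D\}$ against an intruder. It \textbf{guards} the intruder if the margin is at least $\kappa$.
\end{definition}

The strategy in the next lemma follows the nearest point of the perimeter, an idea also used in \cite{Abel}.

\begin{lemma}\label{lem:guard}
Suppose $|s_D|\le R_0$, $\|\z\|\le R_0$ and $h\ge2$. A defender that guards the intruder has a strategy that captures it if it ever lands.
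\end{lemma}

\begin{proof}
Let $\pi(t)\in\mathbb{R}$ be a continuous arc-length coordinate of the point of $\target$ nearest to the intruder. Projection onto a convex set does not increase the length of a path, so $\pi$ is $\nu$-Lipschitz. Projecting the segment from the origin to the intruder shows that we may take $|\pi(0)|\le R_0+1$.

Assume $s_D\le\pi(0)$, the other case being symmetric. The defender runs right at speed $w$ until it meets $\pi(t)$, and follows $\pi(t)$ afterwards. Any landing from the meeting onward is a capture. Suppose the intruder lands at an earlier time $t$, at $s=\pi(t)$. With $s_D$ and $\z$ denoting initial positions,
\[
s_D+wt<s\le\pi(0)+\nu t .
\]
Thus $t<(2R_0+1)/(1-\nu)$ and $|s|\le R$. By (F2) we have $t\ge T(\z,s)-\xi$. Now \eqref{eq:cs} gives $s_D<s-wt\le a_w+v\xi<a_w+\kappa$, a contradiction.
\end{proof}

\section{Two Games That Force a Choice}\label{sec:switch}

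We divide the beginning of the game into rounds, where round $k$ is the time interval $[2k-2,2k]$. The last round ends at a time $t^*$. Put
\[
\delta=2vt^*+1 .
\]
By \eqref{eq:rates}, a margin changes by at most $2vt^*$ during the rounds. Therefore,
\begin{equation}\label{eq:persist}
\text{a defender with initial margin at least $\delta$ guards the intruder at time $t^*$,}
\end{equation}
however the two have moved.

The two engagements below are called \emph{switches}. In each, one team can postpone a choice until round $k$ begins, and the other team can read off a choice when that round ends. The distinct starting points of the defenders are assumed to be at least $2\delta+4c_1$ apart. This keeps the intruders at height at least $2$ until $t^*$.

\subsection{Two vs.\ One: the Intruder Chooses}

\begin{definition}
Let groups of slow defenders start at $g$ and at $g'>g$. An \textbf{intruder switch} for round $k$ is an intruder with
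\[
[a,b]=[\,g+(2k-1)\kappa,\ g'-(2k-1)\kappa\,].
\]
\end{definition}

This intruder is just beyond the barrier of each group, and the pincer maneuver of \cite{SK18,SK19} takes a known time to push it across one of them.

\begin{lemma}\label{lem:iswitch}
\emph{(i)} If the two groups run towards each other at full speed until $t^*$, then the intruder's position at time $2k$ determines a group whose members all guard it at time $t^*$.

\emph{(ii)} The intruder can choose, as late as time $2k-2$, which of the equalities $a=g+t^*+\kappa$ and $b=g'-t^*-\kappa$ will hold at time $t^*$.
\end{lemma}

\begin{proof}
Let $u=a-(g+t)$ and $u'=(g'-t)-b$. Both start at $(2k-1)\kappa$.

(i) By \eqref{eq:rates}, $u$ and $u'$ are nonincreasing and $\dot u+\dot u'\le2\mu-2=-2\kappa$. At time $2k$ we have $u+u'\le-2\kappa$, so one of the two is at most $-\kappa$ from then on. If it is $u$, the left group satisfies $s_D\ge a+\kappa$ at time $t^*$. It also satisfies $s_D\le b-\kappa$, because $b-s_D\ge g'-g-3t^*$. The case of $u'$ is symmetric.

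(ii) The intruder descends vertically at full speed until time $2k-2$, when $u=u'=\kappa$. It then moves with $\dot a=1$, which keeps $u$ constant, or with $\dot b=-1$, which keeps $u'$ constant.
\end{proof}

Several intruder switches may share the same two groups, since the motion in (i) does not depend on the intruder.

\subsection{One vs.\ Two: the Defender Chooses}

\begin{definition}
Let groups of slow defenders start at $g^-$ and $g^+$. A \textbf{defender switch} for round $k$ consists of one slow defender $F$ at a point $g\in(g^-,g^+)$ and two intruders
\[
A^-:\ [a,b]=[\,g^--\delta,\ g+(2k-1)\,],\qquad A^+:\ [a,b]=[\,g-(2k-1),\ g^++\delta\,].
\]
\end{definition}

\begin{lemma}\label{lem:dswitch}
\emph{(i)} The defender $F$ can choose, as late as time $2k-2$, which of $A^-$ and $A^+$ it will guard at time $t^*$. In any case, the group from $g^\pm$ guards $A^\pm$ at time $t^*$.

\emph{(ii)} Let $A^-$ move with $\dot b=-1$ and $A^+$ with $\dot a=1$ until $t^*$. If $s_F(2k)\le g$, then at time $t^*$
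\[
s_F\le g+(t^*-2k)=a(A^+)-1 .
\]
If $s_F(2k)\ge g$, then at time $t^*$ we have $s_F\ge g-(t^*-2k)=b(A^-)+1$.
\end{lemma}

\begin{proof}
(i) Let $F$ wait until time $2k-2$. By \eqref{eq:rates}, both $b(A^-)-s_F$ and $s_F-a(A^+)$ are then at least $1$. Running left at full speed keeps the first from decreasing, and running right does the same for the second. The other inequality in the definition of guarding holds because $|g^\pm-g|\ge2\delta$. The statement about the groups is \eqref{eq:persist}.

(ii) At time $t$ we have $a(A^+)=g+(t-2k)+1$ and $b(A^-)=g-(t-2k)-1$, and $F$ has speed at most $1$.
\end{proof}

\section{Multiplayer Game}\label{sec:multi}

We arrange the slow defenders in \emph{sectors}, each of which can absorb a prescribed number of extra intruders. A switch between two sectors sends an intruder to one of them. The fast defenders start to the left of all sectors and form a common reserve. They start in $m$ staggered classes, and the $r$th clause of the formula becomes the condition that the first $r$ classes suffice for the intruders whom no later class can reach.

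\subsection{Geometries}

Choose a rational $\lambda>1$ with $K(\lambda-1)\le1/(2v)$. Then choose a positive integer $q$ such that
\begin{equation}\label{eq:q}
\lambda^q\ge2\qquad\text{and}\qquad \lambda^{-q}\le(1\pm1/v)(1+c_v^{-2})\le\lambda^q\quad\text{for both signs.}
\end{equation}
This is possible because $v>1$. The \emph{sites} are the points $g_i=G\lambda^i$ for $i\ge0$, where $G$ is large and will be fixed below. A \emph{gap} is an interval $[g_i,g_{i+1}]$.

\begin{definition}
A \textbf{sector} of \textbf{capacity} $H$ occupies $2q+1$ consecutive sites $g_{j-q},\dots,g_{j+q}$. It has $H$ slow defenders at each of these sites. For each of the $2q$ gaps $[g_i,g_{i+1}]$ between them, it has $H$ intruders, called \textbf{links}, with $[a,b]=[g_i-\delta,\ g_{i+1}+\delta]$.
\end{definition}

We call $g_j$ the \emph{center} of the sector and $[g_{j-q},g_{j+q}]$ its \emph{span}. The two gaps just outside the span are its \emph{outer gaps}.

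\begin{lemma}\label{lem:capacity}
Consider a sector of capacity $H$ and at most $H$ extra intruders. Suppose that at time $t^*$ each extra intruder is guarded by all defenders from some site of the sector. Then the links and the extra intruders can be assigned to distinct defenders of the sector that guard them.
\end{lemma}

\begin{proof}
Give each extra intruder to a site whose defenders guard it, and let $D_i\le H$ be the number given to the sites up to $g_i$. By \eqref{eq:persist}, a link is guarded from both ends of its gap. Among the links of $[g_i,g_{i+1}]$, give $D_i$ to $g_{i+1}$ and the rest to $g_i$. Each site $g_i$ but the last receives $D_{i-1}+(D_i-D_{i-1})+(H-D_i)=H$ intruders. The last receives $D_{j+q}\le H$.
\end{proof}

For the attack we need landing points that only one sector can contest. We use two kinds of \emph{reference position}, and for each kind a landing point called the \emph{aim}.
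\begin{itemize}
\item The reference position of a gap $[g_i,g_{i+1}]$, inner or outer, has $[a,b]=[g_i,g_{i+1}]$. The aim is $p+h/c_1$ if the gap is left of the center, and $p-h/c_1$ otherwise.
\item The reference position of the center has $p=g_j$ and $a_v=0$. The aim is $p+h/c_v$.
\end{itemize}

\begin{lemma}\label{lem:aim}
Let $\z$ be a reference position, $s$ its aim, and $T=T(\z,s)$.

\emph{(i)} For a gap, $s-vT\ge G/4$. Both ends of the window lie in the span, except that the left end is $g_{j-q-1}$ for the left outer gap, and the right end is $g_{j+q+1}$ for the right outer gap.

\emph{(ii)} For the center, the window lies in the span.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:window}, the window contains the gap and has length $2T=K(\lambda-1)g_i\le g_i/(2v)$. So it lies in $[g_i/2,2g_i]$, and $s-vT\ge g_i/2-g_i/4\ge G/4$. If $i<j$, its left end is $g_i$ and its right end is at most $2g_j\le g_{j+q}$. If $i\ge j$, its right end is $g_{i+1}$ and its left end is at least $g_j/2\ge g_{j-q}$.

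(ii) Here $s=(1+c_v^{-2})g_j$, and $T=s/v$ by \eqref{eq:cs}. The ends of the window are $(1\pm1/v)s$, and \eqref{eq:q} applies.
\end{proof}

Part (ii) is where the second speed matters. An intruder can be just within reach of a fast defender coming from the origin, yet out of reach of all the slow defenders in the sectors that this defender passes on the way.

\subsection{The Configuration of a Formula}

Consider a quantified Boolean formula
\[
\Phi=\mathsf{Q}_1y_1\cdots\mathsf{Q}_ny_n\ (C_1\wedge\dots\wedge C_m),\qquad \mathsf{Q}_k\in\{\exists,\forall\},
\]
where each clause $C_r$ is a disjunction of literals and is viewed as a set. Deciding whether such a formula is true is PSPACE-complete \cite{SM}. We write $\mathbf 1[\cdot]$ for the indicator of a condition. Take $t^*\ge2n+2$, put $E=(2m+1)\delta$, and let $G$ be a sufficiently large constant integer multiple of $E$. The configuration $Z(\Phi)$ is built as follows.

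\begin{itemize}
\item[1)] \emph{Sectors.} Each of the $2n$ literals $\ell$ has a sector $S_\ell$ of capacity $2m+1$ and a sector $S'_\ell$ of capacity $2m$. Starting from $g_1$, the sectors occupy consecutive sites in the order
\[
S'_{y_k},\quad S_{y_k},\quad S_{\bar y_k},\quad S'_{\bar y_k}\qquad(k=1,\dots,n).
\]
If $y_k$ is existential, one extra site is left between $S_{y_k}$ and $S_{\bar y_k}$.

\item[2)] \emph{Variable switches.} Between $S_{y_k}$ and $S_{\bar y_k}$ there is one switch for round $k$. It is an intruder switch if $y_k$ is universal. It is a defender switch, with $F$ on the extra site, if $y_k$ is existential. Its two groups are the defenders at the facing end sites of the two sectors.

\item[3)] \emph{Test switches.} Between each $S_\ell$ and $S'_\ell$ there are $2m$ intruder switches for round $n+1$, again using the facing end sites.

\item[4)] \emph{Fast defenders.} For $r=1,\dots,m$, the fast defenders of \emph{class} $r$ start at $-(2r-1)\delta$. Class $1$ has $2n-1$ members and every other class has $2n$. Thus the first $r$ classes have $2nr-1$ members in total.

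\item[5)] \emph{Ranked intruders.} An intruder of \emph{rank} $r\in\{1,\dots,m\}$ in a sector with center $g_j$ has $p=g_j$ and $a_v=-2r\delta$. Sector $S_\ell$ has one intruder of each rank. Sector $S'_\ell$ has $1-\mathbf 1[\ell\in C_r]+\mathbf 1[\ell\in C_{r-1}]$ intruders of rank $r$, where $C_0=\emptyset$. The number with rank at most $r$ is therefore
\begin{equation}\label{eq:ranks}
r\ \text{ in }S_\ell,\qquad r-\mathbf 1[\ell\in C_r]\ \text{ in }S'_\ell .
\end{equation}
\end{itemize}

There are $O(nm)$ players. Every gap has length $\Omega(G)$, so the spacing assumed in Section~\ref{sec:switch} holds. Until $t^*$, every intruder stays within $O(E)$ of a reference position, whose height is $\Omega(G)$. In particular, all heights stay at least $2$ and nobody lands during the rounds. We take $R_0$ large enough to bound all positions until $t^*$ and all outer gaps, and choose the unit as in \eqref{eq:unit}.

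Each team will read the switch of $y_k$ as \emph{sending} an intruder to $S_{y_k}$ or to $S_{\bar y_k}$. The literal whose sector receives this intruder is \emph{false}, and the opposite literal is true.

\subsection{Defender Team Strategy}

\begin{lemma}\label{lem:defense}
In $Z(\Phi)$, the defenders can play as follows. They choose each existential $y_k$ at time $2k-2$, and they read each universal $y_k$ from the position of its switch intruder at time $2k$. If the resulting assignment satisfies all clauses, then $Q=0$. Otherwise $Q\le1$.
\end{lemma}

\begin{proof}
Until $t^*$, the defenders play part (i) of Lemmas~\ref{lem:iswitch} and~\ref{lem:dswitch}, and those with no prescribed motion stand still. The instructions do not conflict, because a sector has two distinct end sites. An intruder switch sends its intruder to the sector of the group given by Lemma~\ref{lem:iswitch}(i). In a defender switch, $F$ is assigned to the intruder it has chosen, and the other intruder is sent to its adjacent sector.

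At time $t^*$, each intruder sent to a sector is guarded by all defenders from an end site of that sector. By \eqref{eq:persist}, an intruder of rank $r$ is guarded by all defenders from the center of its sector, and by all fast defenders of classes $1,\dots,r$.

Using Lemma~\ref{lem:capacity}, each sector takes its links, all intruders sent to it, and some of its ranked intruders. Fix a literal $\ell$, and let $m_\ell$ of its $2m$ test intruders be sent to $S_\ell$.
\begin{itemize}
\item Suppose $m_\ell\ge m$. Then $S'_\ell$ receives at most $m$ intruders and has room for all its ranked intruders. Sector $S_\ell$ receives at most $2m+\mathbf 1[\ell\text{ false}]$, so it has room for its intruder of rank $1$ if $\ell$ is true.
\item Suppose $m_\ell<m$. Then $S_\ell$ receives at most $m$ intruders and has room for all its ranked intruders. Sector $S'_\ell$ receives at most $2m$, which is within its capacity.
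\end{itemize}
By \eqref{eq:ranks}, in both cases and for every $r$, the two sectors leave at most $r-\mathbf 1[\ell\in C_r\text{ and }\ell\text{ is true}]$ intruders of rank at most $r$ unassigned. The sum over all literals is at most
\begin{equation}\label{eq:left}
2nr-|\{\ell\in C_r:\ \ell\text{ is true}\}| .
\end{equation}

Sort these remaining intruders by rank and the fast defenders by class, and match them in order. If every clause is satisfied, then \eqref{eq:left} is at most $2nr-1$ for every $r$. Each intruder of rank $r$ then gets a defender of class at most $r$, who guards it. In general \eqref{eq:left} is at most $2nr$, and the same holds after one remaining intruder of least rank is discarded.

From $t^*$ on, each assigned defender plays the strategy of Lemma~\ref{lem:guard}, so only an unassigned intruder can score. If an unassigned intruder consumes an assigned defender, the number of unassigned intruders does not grow.
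\end{proof}

\subsection{Intruder Team Strategy}

The attack outnumbers the defenders that can reach it, as in the local games of \cite{SK18,SPK}. It also prevents a defender from capturing twice, which was done for identical defenders in \cite{SK18}.

\begin{lemma}\label{lem:attack}
In $Z(\Phi)$, the intruders can play as follows. They choose each universal $y_k$ at time $2k-2$, and they read each existential $y_k$ from an observation at time $2k$. They make no other observation. If the resulting assignment violates a clause, then $Q\ge1$.
\end{lemma}

\begin{proof}
Until $t^*$, the switch intruders play part (ii) of Lemmas~\ref{lem:iswitch} and~\ref{lem:dswitch}, and the others stand still. An intruder switch sends its intruder to the right if it chooses $a=g+t^*+\kappa$, and to the left otherwise. A defender switch sends $A^+$ to the right if $s_F(2k)<g$, and $A^-$ to the left if $s_F(2k)>g$. In case of equality the intruders may take either reading.

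\emph{Step 1: the subteams.} At time $2n$ the intruders know a violated clause $C_r$. For each literal $\ell$ they select one sector: $S_\ell$ if $\ell\in C_r$, and $S'_\ell$ otherwise. All $2m$ test intruders of $\ell$ are sent to the selected sector. Every literal of $C_r$ is false, so each selected sector receives exactly as many intruders as its capacity $H$.

For a selected sector $S$, let $Y_S$ consist of its links, the intruders sent to it, and its intruders of rank at most $r$. By \eqref{eq:ranks}, $|Y_S|=2qH+H+r$. Hence
\begin{equation}\label{eq:excess}
|Y_S|=(\text{number of defenders of }S)+r .
\end{equation}
Intruders outside these subteams stand still after $t^*$.

\emph{Step 2: deadlines.} Let $S$ be selected, with center $g_j$. Put $\alpha=g_{j-q-1}+t^*$ and $\beta=g_{j+q+1}-t^*$. If a defender switch for round $k$ has sent an intruder to $S$, replace $t^*$ by $t^*-2k$ on that side. By Lemmas~\ref{lem:iswitch}(ii) and~\ref{lem:dswitch}(ii), the following hold at time $t^*$:
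\begin{itemize}
\item every slow defender that does not belong to $S$ is outside $(\alpha,\beta)$;
\item an intruder sent to $S$ from the left has $a-\alpha\in[\kappa,1]$, and one sent from the right has $\beta-b\in[\kappa,1]$.
\end{itemize}
Put $f=-2r\delta-1$, so that $|f|\le E$. At time $t^*$, all fast defenders have $s_D<0$, and those of class greater than $r$ have $s_D\le f$.

From now on we measure time from $t^*$. Define the deadline
\[
\tau_S(s)=\min\Bigl\{s-\alpha,\ \beta-s,\ \frac{s-f}{v}\Bigr\}.
\]
By (F1), only the defenders of $S$ and the first $r$ fast classes can be at $s$ before time $\tau_S(s)$.

\emph{Step 3: landing points.} Let an intruder of $Y_S$ be at $\z$ when the rounds end. Let $s$ be its aim, computed from $\z$ by the same rule as for its reference position, and let $T=T(\z,s)$. Consider the slacks
\[
e_1=s-\alpha-T,\qquad e_2=\beta-s-T,\qquad e_3=\frac{s-f}{v}-T .
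\]
The numbers $s$ and $T$ are within $O(E)$ of their reference values. The span is at distance $\Omega(G)$ from $\alpha$ and $\beta$. Since $G/E$ is large, Lemma~\ref{lem:aim} and the equality cases of \eqref{eq:cs} give the following table.
\[
\begin{array}{l|ccc}
 & e_1 & e_2 & e_3\\ \hline
\text{link} & \Omega(G) & \Omega(G) & \Omega(G)\\
\text{sent from the left} & a-\alpha\in[\kappa,1] & \Omega(G) & \Omega(G)\\
\text{sent from the right} & \Omega(G) & \beta-b\in[\kappa,1] & \Omega(G)\\
\text{rank at most } r & \Omega(G) & \Omega(G) & (a_v-f)/v\in[1/v,E]
\end{array}
\]
We also want every landing point to satisfy
\begin{equation}\label{eq:away}
|\Delta(s)|>E,\qquad\text{where}\quad \Delta(s)=\min\{s-\alpha,\ \beta-s\}-\frac{s-f}{v}.
\end{equation}
Since $\Delta(s)=\min\{e_1,e_2\}-e_3$, this already holds in the last three rows. The function $\Delta$ has two linear pieces, of slopes $1-1/v$ and $-1-1/v$, so \eqref{eq:away} fails only on a set of measure $O(E)$. We can therefore move the landing point of each link by $O(E)$ to satisfy \eqref{eq:away}, and its slacks remain $\Omega(G)$.

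All slacks are at least $\kappa/v=2\xi$. By (F2) and (F3), each intruder of $Y_S$ can land at its point $s$ strictly before $\tau_S(s)$. This condition and \eqref{eq:away} are open, so after a small perturbation all landing points of all subteams are distinct. Choose one $\eta>0$ so small that every intruder can land by time $(1-\eta)\tau_S(s)$. Each intruder moves straight to its point, at the speed that makes it land exactly at that time.

\emph{Step 4: counting captures.} A slow defender can capture a member of $Y_S$ only if it belongs to $S$. The function $\tau_S$ is $1$-Lipschitz, so two landings of $Y_S$ at points $s\ne s'$ are less than $|s-s'|$ apart in time. Hence each slow defender captures at most one intruder.

If $\Delta(s)<-E$, then $\tau_S(s)<(s-f)/v-E\le s/v$, and no fast defender reaches $s$ in time. By \eqref{eq:away}, every landing that a fast defender can reach therefore has $\Delta(s)>0$, and takes place at time $(1-\eta)(s-f)/v$. This expression is the same for all sectors. Two such landings are less than $|s-s'|/v$ apart in time, so each fast defender also captures at most one intruder.

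There are $2n$ selected sectors, and only $2nr-1$ fast defenders can take part. By \eqref{eq:excess},
\[
Q\ge 2nr-(2nr-1)=1. \qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:bounds}

Lemmas~\ref{lem:defense} and~\ref{lem:attack} also apply to several copies of $Z(\Phi)$ at once. Let $g_{\max}$ be the right end of the last outer gap. Translate the copies by multiples of $4vg_{\max}$, both in arc length and in the coordinate $p$, and enlarge $R_0$ to contain them all. Within one copy, the landing points and the defenders at time $t^*$ lie within $g_{\max}$ of its origin, and all deadlines are at most $g_{\max}$. So no defender can interfere with the attack on another copy. The defense assigns defenders to individual intruders, so it is unaffected by other copies. Finally, the proofs are unchanged if a copy uses any $n+1$ consecutive rounds before $t^*$ in place of rounds $1,\dots,n+1$.

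\subsection{Computing the Value}

\begin{theorem}\label{thm:hard}
Fix a compact convex target with nonempty interior, rational speeds $0<\nu<1<v$, and $\varepsilon\in(0,1)$. Under either capture rule, with inputs as in Section~\ref{sec:problem}, it is PSPACE-hard to distinguish configurations of $N$ players with value $0$ from those with value at least $N^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
In Lemmas~\ref{lem:defense} and~\ref{lem:attack}, a team that chooses $y_k$ at time $2k-2$ already knows $y_1,\dots,y_{k-1}$. If $\Phi$ is true, the defenders can therefore follow a winning strategy of the existential player, and $Z(\Phi)$ has value $0$. If $\Phi$ is false, the intruders can follow a winning strategy of the universal player, and $Z(\Phi)$ has value $1$.

Let $Z(\Phi)$ have $N_0$ players, and take $M=N_0^{\lceil1/\varepsilon\rceil}$ copies with $t^*=2n+2$. The value is $0$ if $\Phi$ is true. Otherwise it is $M\ge(MN_0)^{1-\varepsilon}=N^{1-\varepsilon}$.

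The number of players is polynomial in the size of $\Phi$. Since $G=O(mn)$ and $g_{\max}=G\lambda^{O(n)}$, the sites, the radius $R$ and the unit can be written with polynomially many bits. The intruder positions involve only rational numbers and fixed square roots, and are needed only to the constant accuracy $\nu\xi/2$ before the change of unit. The reduction thus runs in polynomial time.
\end{proof}

One might hope to play well without computing the value. The next statement shows that the very first move is already hard to find.

\begin{corollary}\label{cor:move}
In the setting of Theorem~\ref{thm:hard}, one can compute from a quantified Boolean formula $\Phi$, in polynomial time, a configuration of value $0$, a defender $F$, and constant velocities for the intruders during round $1$, with the following property. Against this opening, every strategy that guarantees $Q=0$ ends the round with $F$ strictly left of its starting point if $\Phi$ is true, and strictly right of it if $\Phi$ is false.
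\end{corollary}

\begin{proof}
With a new variable $y_1$, consider $\exists y_1\,[(y_1\wedge\Phi)\vee(\bar y_1\wedge\neg\Phi)]$. Rename the variables in the second occurrence of $\Phi$, move the quantifiers to the front, and convert to conjunctive normal form with innermost existential variables. The resulting formula $\Psi$ is true, and the only winning value of its first variable $y_1$ is the truth value of $\Phi$.

Take $Z(\Psi)$, the defender $F$ of the first switch, and the opening of Lemma~\ref{lem:attack}. If $s_F(2)\ge g$, the intruders may read $y_1$ as false. If $s_F(2)\le g$, they may read it as true. Whenever the losing value is available to them, they go on to score.
\end{proof}

\subsection{Observing the Defenders}

Feedback can matter even in the one vs.\ one game, because the defender has two routes around the target \cite[Remark~2]{SK19}. With two speeds, an unbounded amount of feedback is needed on an arbitrarily short arc.

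\begin{theorem}\label{thm:looks}
Fix a compact convex target with nonempty interior and rational speeds $0<\nu<1<v$. For every $M\ge1$ there is a configuration with $O(M)$ players and value $M$, under either capture rule, with the following property. For every $d\ge0$, the largest score guaranteed by a strategy with $d$ observations is exactly $\min\{d,M\}$.
\end{theorem}

\begin{proof}
Use the false formula
\[
\Phi=\exists y_1\forall y_2\ (y_1\vee\bar y_2)\wedge(\bar y_1\vee y_2),
\]
whose clauses are both satisfied exactly when $y_1=y_2$. Take $M$ copies of $Z(\Phi)$ with $t^*=6M$, where copy $i$ uses rounds $3i-2$, $3i-1$ and $3i$. By Lemma~\ref{lem:defense}, the defenders can guarantee $Q\le M$. By Lemma~\ref{lem:attack}, one observation at time $6i-4$ lets the intruders score in copy $i$. So the value is $M$, and $d$ observations guarantee $\min\{d,M\}$.

Now fix any strategy with $d$ observations. We construct a defender motion against it by following Lemma~\ref{lem:defense} in every copy. In copy $i$, the variable $y_1$ must be chosen at time $6i-6$, and $y_2$ is determined by an intruder's position at time $6i-2$. The fixed strategy and the play up to time $6i-6$ determine when the next observation occurs and how the intruders move until then. If that observation does not occur in $(6i-6,\,6i-2)$, then $y_2$ is already determined. We choose $y_1=y_2$, and copy $i$ costs nothing. Otherwise we choose $y_1$ arbitrarily, and copy $i$ costs at most one point. These time intervals are disjoint, so $Q\le d$.
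\end{proof}

\subsection{Discussions}

Theorem~\ref{thm:hard} limits every extension of the bounds in \cite{SK19,SPK} to unequal speeds. Unless $\mathrm P=\mathrm{PSPACE}$, no bound computable in polynomial time is always within any multiplicative factor of the value, or always within an additive error $N^{1-\varepsilon}$. (For the latter, apply the theorem with $\varepsilon/2$.)

Allowing an NP-hard optimization, as the MIS policy does, is not enough either. An assignment of defenders is a short, efficiently checkable certificate for an upper bound. A division into subteams is such a certificate for a lower bound. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no system of such certificates covers all configurations of value $0$, and none covers all configurations of positive value. Theorem~\ref{thm:looks} adds an unconditional obstruction: any lower bound certified by a preplanned attack is $0$ on configurations of value $\Omega(N)$.

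The scope of these results is as follows. The reduction uses many defenders of each speed, and its distances range over an exponential scale. It therefore does not exclude efficient algorithms for a bounded number of fast defenders, for well-separated players, or for a fixed positive capture radius. The proofs require $\nu<1<v$, and we make no claim for $\nu=1$ or $v=1$. We also do not show that the problem belongs to PSPACE.

\section{Conclusion}

We examined how far the team analysis of the perimeter-defense game extends beyond identical defenders. The one vs.\ one barrier and the pincer maneuver suffice to make the two teams take turns, and a group of slightly faster defenders couples their choices through arbitrary clauses. Consequently, with point capture and strictly slower intruders, the value is PSPACE-hard to approximate on every convex shape and for any two distinct rational defender speeds. The same construction shows that the intruders may need one observation per guaranteed point. Whether the value can be approximated efficiently to within $\varepsilon N$ remains open.

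\end{document}
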